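# Sharp Time Dependence in the Stability Theorem for the Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field ensemble Kalman filter is exact for linear Gaussian models. For vector fields of linear growth and bounded data, Calvello, Monmarché, Stuart and Vaes bound its error after $J$ steps by $C_J\varepsilon$, where $\varepsilon$ measures how far the true joint forecasts of state and data are from Gaussian. Their proof gives a tower of exponentials for $C_J$. We determine the worst-case growth of the best constant. It is $\exp(\Theta(\lambda^J))$, where $\lambda=1+\sqrt{d_y/(d_y+2)}$ and $d_y$ is the dimension of the data; the lower bound uses a discontinuous dissipative map in dimension $4d_y$. For Lipschitz dynamics it is $\exp(\Theta(J^2))$. In both classes, closeness to Gaussian guarantees accuracy for order $\sqrt{\log(1/\varepsilon)}$ steps and, in general, no longer. We construct three-dimensional Lipschitz models in which the two filters are nearly mutually singular after that many steps, with high probability over data drawn from the model. All the examples have linear observations.

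## 1 Introduction

### 1.1 Literature Review, Contributions and Outline

The ensemble Kalman filter [6] replaces Bayesian conditioning by an affine update computed from covariances. Its large-ensemble limit, the mean field ensemble Kalman filter, was identified in [11, 12] and is surveyed in [2]. Recent work treats long-time behaviour for linear models [4, 5, 8] and convergence to the mean field limit for nonlinear ones [9].

For nonlinear models the mean field limit is in general not the true filter. Carrillo, Hoffmann, Stuart and Vaes [3] proved that the discrepancy after $J$ steps is at most $C_J\varepsilon_J$, where $\varepsilon_J$ is the largest distance of a true joint forecast from its Gaussian projection. Their vector fields are bounded, and their proof gives $C_J=e^{O(J)}$. Calvello, Monmarché, Stuart and Vaes [1, Theorem 2.1] extended this stability theorem to vector fields of linear growth. They point out that their moment bounds then deteriorate with time. One of these bounds [1, Lemma B.3] is exponentiated at every step, so the resulting $C_J$ is a tower of exponentials. We ask how much of this loss is really caused by linear growth. We know of no earlier lower bound on the growth of $C_J$.

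The closest negative results concern catastrophic filter divergence for finite ensembles. Gottwald and Majda [7] identified a mechanism for it. Kelly, Majda and Tong [10] gave a dissipative "rotate and lock" model on which a finite ensemble grows exponentially. Our doubly exponential example shares with theirs the idea of locking the forecast to discrete values so that the analysis step amplifies it.

Our contributions are as follows.

1. Theorem 2.1 replaces the tower by $\exp(C\lambda^J)$, with $\lambda=1+\sqrt{d_y/(d_y+2)}$. The constant improves to $e^{CJ^2}$ if the dynamics is Lipschitz or if $\varepsilon_J\le e^{-CJ^2}$. The assumptions are those of [1], without Lipschitz continuity of the observation operator.
2. Theorem 2.2 shows that the order $J^2$ is optimal. For each large $J$ it gives a Lipschitz model, with constants independent of $J$, in which $\varepsilon_J\le e^{-J^2/5}$ and the two filters are nearly mutually singular at time $J$. This holds for bounded data and for typical data from the model.
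3. Theorem 2.3 shows that $\lambda$ is optimal for every $d_y$. It gives one model in dimension $4d_y$, with discontinuous dynamics satisfying $|\Psi(u)|\le|u|/2$ and an initial mean far from the origin. For all data obeying a prescribed bound, the true filter stays bounded and almost Gaussian forever, while the mean field filter escapes to distance $\exp(\lambda^J)$.

Passing from bounded to linearly growing vector fields therefore shortens the guaranteed time of accuracy from order $\log(1/\varepsilon)$ to order $\sqrt{\log(1/\varepsilon)}$, and no better proof can avoid this.

Subsections 1.2 and 1.3 set up the problem. Section 2 contains the three theorems, and Section 3 discusses their scope. Technical lemmas are proved in the appendices.

### 1.2 Notation

We mostly use the notation of [1]. For a probability measure $\mu$ we write $\mu[f]=\int f\,d\mu$, denote the covariance by $\mathcal C(\mu)$, and let $\mathsf G\mu$ be the Gaussian with the same mean and covariance. Measures and their densities share a symbol. With $g(v)=1+|v|^2$, the weighted total variation distance is
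$$d_g(\mu,\nu)=\sup_{|f|\le g}|\mu[f]-\nu[f]|.$$
For a random vector $X$, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The map $\chi_B$ clips each coordinate to $[-B,B]$. Positive constants $c,C$ may change from line to line and never depend on $j$ or $J$.

### 1.3 Filtering Distribution

The state in $\mathbb R^{d_u}$ and the data in $\mathbb R^{d_y}$ obey
$$u_{j+1}=\Psi(u_j)+\xi_j,\qquad y_{j+1}=h(u_{j+1})+\eta_{j+1}.\tag{1.1}$$
Here $\Psi$ and $h$ are Borel, $\mu_0$ is a nondegenerate Gaussian, and $u_0\sim\mu_0$, $\xi_j\sim\mathcal N(0,\Sigma)$, $\eta_j\sim\mathcal N(0,\Gamma)$ are all independent.

For $u\sim\mu$, let $\mathsf P\mu$ be the law of $\Psi(u)+\xi$ and $\mathsf Q\mu$ the law of $(u,h(u)+\eta)$. Let $\mathsf B_j$ condition a joint law on $y=y^\dagger_{j+1}$. The true filter $\mu_j$ and its joint forecast $\pi_j$ satisfy
$$\pi_j=\mathsf{QP}\mu_j,\qquad \mu_{j+1}=\mathsf B_j\pi_j .$$
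Put $\Lambda_j=\prod_{i=1}^j\exp\bigl(-\frac12|\Gamma^{-1/2}(y_i^\dagger-h(u_i))|^2\bigr)\le1$ and $Z_j=\mathbb E\Lambda_j$. Bayes' formula gives
$$Z_j\,\mu_j[f]=\mathbb E[\Lambda_jf(u_j)],\qquad Z_j\,\pi_j[f]=\mathbb E[\Lambda_jf(u_{j+1},y_{j+1})].\tag{1.2}$$

## 2 The Ensemble Kalman Filter

Subsection 2.1 recalls the algorithm and Subsection 2.2 proves the upper bounds. Subsections 2.3 and 2.4 give the matching examples.

### 2.1 The Algorithm

With the same initial law and noises as in (1.1), the mean field ensemble Kalman filter is
$$\hat u_{j+1}=\Psi(u_j)+\xi_j,\qquad \hat y_{j+1}=h(\hat u_{j+1})+\eta_{j+1},\qquad u_{j+1}=\hat u_{j+1}+\mathcal K_j(y^\dagger_{j+1}-\hat y_{j+1}),\tag{2.1}$$
with gain $\mathcal K_j=\operatorname{Cov}(\hat u_{j+1},\hat y_{j+1})\operatorname{Cov}(\hat y_{j+1})^{-1}$.

The law $\mu_j^{\rm EK}$ of $u_j$ satisfies $\mu^{\rm EK}_{j+1}=\mathsf T_j\mathsf{QP}\mu_j^{\rm EK}$. Here $\mathsf T_j\pi$ is the image of $\pi$ under
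$$\mathscr T^\pi(u,y)=u+\mathcal C^{uy}(\pi)\,\mathcal C^{yy}(\pi)^{-1}(y^\dagger_{j+1}-y).$$
On Gaussian measures $\mathsf T_j=\mathsf B_j$; see [1, Lemma B.7].

**Assumption H.** The matrices $\Sigma$ and $\Gamma$ are positive definite, and for all $j$ and $u$,
$$|y_j^\dagger|\le\kappa_y,\qquad |\Psi(u)|\le\kappa_\Psi(1+|u|),\qquad |h(u)|\le\kappa_h(1+|u|).$$

We call $(\mu_0,\Sigma,\Gamma,\kappa_y,\kappa_\Psi,\kappa_h)$ the *parameters*. Define
$$\mathrm{err}_J=d_g(\mu_J^{\rm EK},\mu_J),\qquad \varepsilon_J=\max_{0\le j<J}d_g(\pi_j,\mathsf G\pi_j),\qquad \rho=\sqrt{\frac{d_y}{d_y+2}},\qquad\lambda=1+\rho .$$
In this notation, [1, Theorem 2.1] states that $\mathrm{err}_J\le C_J\varepsilon_J$ when Assumption H holds and $h$ is Lipschitz.

### 2.2 Stability Theorem: Explicit Dependence on Time

**Theorem 2.1 (Upper Bounds).** *Under Assumption H there is $C$, depending only on the parameters, such that the following hold for all $J\ge1$.*

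*(a) If $\varepsilon_J\le e^{-CJ^2}$, then $\mathrm{err}_J\le e^{CJ^2}\varepsilon_J$.*

*(b) In all cases, $\mathrm{err}_J\le\exp(C\lambda^J)\,\varepsilon_J$.*

*(c) If $\Psi$ is Lipschitz, then $\mathrm{err}_J\le e^{C'J^2}\varepsilon_J$, where $C'$ depends also on the Lipschitz constant.*

The proof uses the consistency and stability splitting of [1, 3], with four quantitative ingredients.

1. The second moment of the true filter grows at most exponentially (Lemma B.1).
2. Near a Gaussian, $\mathsf T_j$ is stable with a constant polynomial in the second moment and the inverse covariance (Lemma A.2).
3. Conditioning $\mathsf G\pi_j$ in place of $\pi_j$ costs at most $e^{CJ}\varepsilon_J$ when $\varepsilon_J\le e^{-CJ}$ (Lemma B.2).
4. The second moment of $\mu_J^{\rm EK}$ is at most $\exp(C\lambda^J)$, and at most $e^{CJ^2}$ for Lipschitz $\Psi$ (Lemma B.3).

*Proof of Theorem 2.1.* For $j<J$,
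$$\mathrm{err}_{j+1}\le d_g(\mathsf T_j\mathsf{QP}\mu_j^{\rm EK},\mathsf T_j\mathsf G\pi_j)+d_g(\mathsf B_j\mathsf G\pi_j,\mathsf B_j\pi_j).$$
Lemma A.1 gives $d_g(\mathsf{QP}\mu_j^{\rm EK},\mathsf G\pi_j)\le C\,\mathrm{err}_j+\varepsilon_J$. By Lemmas A.1 and B.1, Lemma A.2 applies to $\gamma=\mathsf G\pi_j$ with $R=e^{CJ}$. Together with Lemma B.2, this yields a constant $C_0$ such that
$$\mathrm{err}_j+\varepsilon_J\le e^{-C_0J}\quad\Longrightarrow\quad \mathrm{err}_{j+1}+\varepsilon_J\le e^{C_0J}(\mathrm{err}_j+\varepsilon_J).$$
If $\varepsilon_J\le e^{-C_0J^2}$, induction from $\mathrm{err}_0=0$ gives $\mathrm{err}_j+\varepsilon_J\le e^{C_0Jj}\varepsilon_J$ for $j\le J$. This proves (a).

If instead $\varepsilon_J>e^{-C_0J^2}$, then
$$\mathrm{err}_J\le\bigl(\mu_J[g]+\mu_J^{\rm EK}[g]\bigr)\,e^{C_0J^2}\varepsilon_J .$$
Lemmas B.1 and B.3 now give (b) and (c). ∎

### 2.3 Lower Bound: Lipschitz Dynamics

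**Theorem 2.2 (Loss of Accuracy).** *Let $d_u=3$, $d_y=1$, $h(x,z,v)=v$, $\Sigma=I$, $\Gamma=1$ and $\mu_0=\mathcal N(0,I)$. For each $\theta\in(0,1)$ there are $\ell$ and $J_0$ with the following property. For every $J\ge J_0$ there is an $\ell$-Lipschitz map $\Psi$ with $\Psi(0)=0$ such that, for all data satisfying*
$$\max_{1\le j\le J}|y_j^\dagger|\le J^{1/4},\tag{2.2}$$
*we have*
$$\varepsilon_J\le e^{-J^2/5}\qquad\text{and}\qquad \sup_{A\ \rm Borel}\bigl|\mu_J(A)-\mu_J^{\rm EK}(A)\bigr|\ge\theta .$$
*Data drawn from the model satisfy (2.2) with probability tending to one as $J\to\infty$.*

Fix $a\ge100$ with $5a^{-1/3}<1-\theta$. Put $\delta=a^{3/2-J}$ and $B=Ja^J$, and define
$$\psi(z)=a^3\bigl(z-\chi_J(z)\bigr),\qquad w(x,z)=(|x|-B)_++|\psi(z)|,$$
$$\Psi(x,z,v)=\bigl(a\chi_B(x),\ \psi(z),\ \delta\chi_B(x)+w(x,z)\bigr).\tag{2.3}$$
This map is $2a^3$-Lipschitz. On $\Omega=\{|x|\le B,\ |z|\le J\}$ it equals the linear map $\Psi^0(x,z,v)=(ax,0,\delta x)$. A superscript $0$ refers to the model with dynamics $\Psi^0$.

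The coordinate $x$ is unstable and weakly observed, so its gain becomes exponentially large. Particles outside $\Omega$ are multiplied by this gain at each step, until they dominate the forecast variance of the observation. The filter then almost ignores the last datum, which is the informative one. Appendix C makes this precise in three steps.

1. The true filter is extremely close to the Kalman filter $\mu_j^0$ (Lemma C.1).
2. Off an event of probability at most $4Je^{-J^2/2}$, the $x$ coordinate of (2.1) equals a Gaussian process $\bar x_j$. Its gain $K_j$ is controlled by $n_j=\|w(x_j,z_j)\|_2$ (Lemma C.2).
3. At the last step, $n_{J-1}\ge a$ (Lemma C.3).

*Proof of Theorem 2.2.* Lemma C.1 gives the claims about $\varepsilon_J$ and about typical data.

The variance of $x$ under $\mu_J^0$ does not depend on the data and equals the minimal mean square error. It is therefore at most
$$\mathbb E|x_J^0-ay_J^0/\delta|^2=1+2a^2/\delta^2\le3a^{2J-1}.$$
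Let $A=\{|x-\mu_J^0[x]|\le a^{J-1/3}\}$. Chebyshev's inequality and Lemma C.1 give
$$\mu_J(A)\ge1-3a^{-1/3}-e^{-J^2/5}.$$

By Lemmas C.2 and C.3, $0\le K_{J-1}\delta\le1.2\,\delta^2a^{2J-1}/a^2=1.2$. Hence, by (C.2),
$$\operatorname{Var}\bar x_J\ge0.9\,(a-1.2)^2a^{2J-2}\ge a^{2J}/2 .$$
The density of $\bar x_J$ is thus at most $a^{-J}$, and
$$\mu_J^{\rm EK}(A)\le2a^{-1/3}+4Je^{-J^2/2}.$$
For large $J$ the two probabilities differ by at least $\theta$. ∎

### 2.4 Lower Bound: Dynamics of Linear Growth

**Theorem 2.3 (Doubly Exponential Divergence).** *Let $d_y\ge1$, $d_u=4d_y$, $\Sigma=I$ and $\Gamma=I$, and let $h$ be the projection onto the last $d_y$ coordinates. For all $\kappa_y,\varepsilon>0$ there are a Gaussian $\mu_0$ and a Borel map $\Psi$ with $|\Psi(u)|\le|u|/2$ such that, for all data bounded by $\kappa_y$ and all $J\ge1$,*
$$\varepsilon_J\le\varepsilon,\qquad \mu_J[g]\le C(d_y,\kappa_y),\qquad \mu_J^{\rm EK}\bigl(|u|\ge\exp(\lambda^J)\bigr)\ge\tfrac12 .$$

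The following informal count explains $\lambda$. Let $A$ be the size of the state, $H$ the size of the innovation, and $\Pi$ the product of the past gains. A gain of order $A$ requires the forecast observation to have bounded variance. However, the noises $\eta_j$ leave mass $(H/\Pi)^{d_y}$ within a small multiple of $H$ of the origin, and by linear growth these particles cannot forecast an observation of size $H$. Bounded variance therefore forces $H^2(H/\Pi)^{d_y}\lesssim1$, that is, $H\lesssim\Pi^{\rho^2}$. The extremal step is $(A,\Pi)\mapsto(A\Pi^{\rho^2},A\Pi)$, which in logarithms has leading eigenvalue $1+\rho$.

We now build a model that follows this recursion. Write $r=d_y$ and $u=(x,z,b,v)\in(\mathbb R^r)^4$, and fix a unit vector $\mathbf e\in\mathbb R^r$. Let $n=\max\{12,(1-\rho)^{-1}\}$, and let $L$ be large, depending on $r,\kappa_y,\varepsilon$. Set
$$\Pi_j=L^{n(\lambda^j+j+4)},\qquad A_j=\Pi_j^{\rho},\qquad H_j=\Pi_j^{\rho^2}.$$
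Put $x_*=2L^2A_0\mathbf e$ and $\mu_0=\mathcal N\bigl((x_*,x_*,0,0),I\bigr)$.

The map $\Psi$ may not depend on time, so each particle reads the time from the ratio $|z|/|x|$. Define
$$U_0=\{|x-x_*|^2+|z-x_*|^2<L^2\},\qquad U_j=\bigl\{|x|>L^2,\ |z-4^{-j}x|<\tfrac12 4^{-j}|x|\bigr\}\quad(j\ge1).$$
For every $j\ge0$,
$$|x|>L^2\quad\text{and}\quad\tfrac12 4^{-j}<|z|/|x|<\tfrac32 4^{-j}\qquad\text{on }U_j.\tag{2.4}$$
In particular these sets are disjoint. Let $U$ be their union. Define three functions of $(x,z)$, vanishing off $U$, by
$$\alpha=A_j\mathbf 1_{\{|x|\ge L^2A_j\}},\qquad \alpha'=4^{-j-1}\alpha,\qquad D=\tfrac14\min\{|x|,H_j\}\qquad\text{on }U_j .$$
With $s=\chi_L(b)$, let
$$\Psi(u)=\bigl(\alpha s,\ \alpha's,\ 0,\ \mathbf 1_Us+D\mathbf e\bigr).\tag{2.5}$$
Since $|s|\le\sqrt rL$, we have $|\Psi(u)|\le(3\sqrt r/L+1/4)|x|\le|u|/2$.

Appendix D establishes two facts about this model.

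1. The true filter leaves $U$ at the first step and remains almost Gaussian (Lemma D.1).
2. At time $j$, most of the mean field filter lies in $U_j\cap\{|x|>L^2A_j\}$, with a quantitative bound on the mass left behind (Lemma D.2).

*Proof of Theorem 2.3.* Lemma D.1 gives the first two claims once $L$ is large. Lemma D.2 with $t=A_J$ gives $\mu_J^{\rm EK}(|x|\le A_J)\le(A_J/\Pi_J)^r\le1/2$. Finally, $A_J\ge\exp(\lambda^J)$. ∎

**Corollary 2.4 (Optimal Constants).** *Fix the parameters, and let $C_J^*$ be the least constant such that $\mathrm{err}_J\le C_J^*\varepsilon_J$ for all vector fields and data satisfying Assumption H.*

*(a) We always have $C_J^*\le\exp(C\lambda^J)$. For the parameters of Theorem 2.3, $\log C_J^*=\Theta(\lambda^J)$.*

*(b) If $\Psi$ is restricted to be $\ell$-Lipschitz, we always have $C_J^*\le e^{CJ^2}$. For the parameters and the $\ell$ of Theorem 2.2, with any fixed $\kappa_y$, $\log C_J^*=\Theta(J^2)$.*

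*(c) There is $c>0$ such that $\varepsilon_J\le\varepsilon<1$ and $J\le c\sqrt{\log(1/\varepsilon)}$ imply $\mathrm{err}_J\le\sqrt\varepsilon$. For the parameters of Theorem 2.2 and small $\varepsilon$, one can have $\varepsilon_J\le\varepsilon$ and $\mathrm{err}_J\ge\theta$ at $J=\lceil\sqrt{5\log(1/\varepsilon)}\rceil$.*

*Proof.* The upper bounds follow from Theorem 2.1. In Theorem 2.3,
$$\mathrm{err}_J\ge\mu_J^{\rm EK}[g]-\mu_J[g]\ge\tfrac12\exp(2\lambda^J)-C,$$
and in Theorem 2.2, $\mathrm{err}_J\ge\theta$. These give the lower bounds. ∎

Both examples have a $1$-Lipschitz observation operator, so the lower bounds apply to [1, Theorem 2.1] as stated.

## 3 Discussion and Future Directions

We have determined the worst-case time dependence of the stability theorem under linear growth, up to constants in the exponent. Three questions remain.

1. Our examples are not small $L^\infty$ perturbations of affine models. They limit what can be deduced from closeness to Gaussian alone, and do not bound the constants in the near-linear estimates [1, Theorems 2.3 and 2.4].
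2. The failure in Theorem 2.2 is caused by a set of particles of mass $e^{-cJ^2}$. The theorem concerns the mean field filter, and we make no claim about ensembles of moderate size. It would be interesting to know whether such ensembles outperform their own limit on this model.
3. In Theorem 2.3 the first datum is far from its forecast, so the data are admissible under Assumption H but not typical. We do not know whether the rate $\lambda$ is attained for typical data, or when $d_u<4d_y$.

## A Auxiliary Results

The first lemma collects bounds that are essentially in [1, Appendix B].

**Lemma A.1.** *Let $\pi=\mathsf{QP}\mu$. With constants depending only on $\Sigma,\Gamma,\kappa_\Psi,\kappa_h$,*
$$\pi[g]\le C\mu[g],\qquad d_g(\mathsf{QP}\mu,\mathsf{QP}\nu)\le Cd_g(\mu,\nu),\qquad \mathcal C(\pi)\succeq cI/\pi[g].$$

*Proof.* The Markov kernel $\mathsf{QP}$ maps $g$ to a function bounded by $Cg$, which gives the first two claims. For a unit vector $(p,q)$, let $t$ be the standard deviation of $p\cdot u+q\cdot y$ under $\pi$. The noise $\eta$ gives $t\ge c|q|$. The noise $\xi$ gives $t\ge c|p|-|q|\pi[g]^{1/2}$. Hence $1\le|p|+|q|\le Ct\,\pi[g]^{1/2}$. ∎

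**Lemma A.2.** *There is $p$, depending only on $d_u+d_y$, with the following property. Let $R\ge2$, and let $\gamma$ be a Gaussian on $\mathbb R^{d_u}\times\mathbb R^{d_y}$ with $\gamma[g]\le R$ and $\mathcal C(\gamma)\succeq I/R$. If $d:=d_g(\pi,\gamma)\le R^{-p}$, then*
$$d_g(\pi,\mathsf G\pi)\le R^pd.$$
*If also $|y^\dagger_{j+1}|\le R$, then $d_g(\mathsf T_j\pi,\mathsf T_j\gamma)\le R^pd$.*

*Proof.* Write $\lesssim$ for an inequality up to a power of $R$ whose exponent depends only on the dimension. The means and covariances of $\pi$ and $\gamma$ differ by $\lesssim d$. In particular $\mathcal C(\pi)\succeq I/(2R)$ if $p$ is large.

Let $\nu,\nu'$ be Gaussians whose second moments and inverse covariances are $\lesssim1$, and whose means and covariances differ by $\lesssim d$. The explicit formula for their relative entropy gives $\mathrm{KL}(\nu\|\nu')\lesssim d^2$. By Cauchy–Schwarz,
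$$d_g(\nu,\nu')\le\bigl(2\nu[g^2]+2\nu'[g^2]\bigr)^{1/2}\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}\lesssim\mathrm{KL}(\nu\|\nu')^{1/2}\lesssim d.\tag{A.1}$$
Applying this to $\mathsf G\pi$ and $\gamma$ proves the first claim.

The gains of $\pi$ and $\gamma$ are $\lesssim1$ and differ by $\lesssim d$. Hence $g\circ\mathscr T^\pi\lesssim g$, so $d_g(\mathscr T^\pi_\sharp\pi,\mathscr T^\pi_\sharp\gamma)\lesssim d$. The Gaussians $\mathscr T^\pi_\sharp\gamma$ and $\mathscr T^\gamma_\sharp\gamma$ have covariances of the form $(I,-K)\,\mathcal C(\gamma)\,(I,-K)^{\mathsf T}\succeq I/R$. So (A.1) applies to them, and the triangle inequality gives the second claim. ∎

**Lemma A.3** ([3]; stated in this form as [1, Lemma A.2]). *Let $f$ be a linear combination of two Gaussian densities on $\mathbb R^{d_y}$ whose covariances lie between $I/\tau$ and $\tau I$. Then $\|f\|_{L^\infty}\le C(d_y,\tau)\|f\|_{L^1}$.*

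## B Technical Results for Theorem 2.1

In this appendix Assumption H holds and constants depend only on the parameters, unless stated otherwise.

**Lemma B.1 (Moments of the True Filter).** *For arbitrary data, with $C$ independent of the data,*
$$Z_j\ge\exp\Bigl(-C(j+1)-C\sum_{i\le j}|y_i^\dagger|^2\Bigr).\tag{B.1}$$
*For data bounded by $\kappa_y$, we have $\mu_j[g]\le C^{j+1}$ and $\int\pi_j(u,y^\dagger_{j+1})\,du\ge C^{-j-1}$.*

*Proof.* The signal (1.1) stays in the unit ball up to time $j$ with probability at least $c^{j+1}$. Restricting $\mathbb E\Lambda_j$ to this event gives (B.1). Linear growth gives $\mathbb Eg(u_j)\le C^{j+1}$, and $\mu_j[g]\le\mathbb Eg(u_j)/Z_j$ by (1.2). The integral in the statement equals $\det(2\pi\Gamma)^{-1/2}Z_{j+1}/Z_j$, and $Z_j\le1$. ∎

**Lemma B.2 (Consistency).** *There is $C$ such that, if $\varepsilon_J\le e^{-CJ}$, then $d_g(\mathsf B_j\mathsf G\pi_j,\mathsf B_j\pi_j)\le e^{CJ}\varepsilon_J$ for all $j<J$.*

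*Proof.* Let $S$ be the conditional covariance of $y$ given $u$ under $\mathsf G\pi_j$. It is $\Gamma$ plus a Schur complement of the covariance of $(u,h(u))$, so $S\succeq\Gamma$.

The event $\{|y-h(u)|\le2\sqrt{\operatorname{tr}\Gamma}\}$ has probability at least $3/4$ under $\pi_j$, hence at least $1/2$ under $\mathsf G\pi_j$. Conditioning on $u$ shows that the latter probability is at most $C\|S\|^{-1/2}$. Therefore $\|S\|\le C$.

We may thus apply Lemma A.3, with a fixed $\tau$, to $y\mapsto\pi_j(u,y)-\mathsf G\pi_j(u,y)$ for each $u$. Writing $f=\pi_j(\cdot,y^\dagger_{j+1})$ and $\tilde f=\mathsf G\pi_j(\cdot,y^\dagger_{j+1})$, we obtain $\int g|f-\tilde f|\le C\varepsilon_J$. By Lemma B.1 and the smallness of $\varepsilon_J$, we have $\int\tilde f\ge\frac12\int f\ge e^{-CJ}$. Consequently
$$\int g\,\Bigl|\frac{f}{\int f}-\frac{\tilde f}{\int\tilde f}\Bigr|\le\frac{1+\mu_{j+1}[g]}{\int\tilde f}\int g|f-\tilde f|\le e^{CJ}\varepsilon_J.\qquad∎$$

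**Lemma B.3 (Moments of the Mean Field Filter).** *We have $\mu_j^{\rm EK}[g]\le\exp(C\lambda^j)$. If $\Psi$ is $\ell$-Lipschitz then, with $C$ depending also on $\ell$,*
$$\operatorname{tr}\mathcal C(\mu_j^{\rm EK})\le C^{j+1},\qquad\mu_j^{\rm EK}[g]\le e^{C(j+1)^2}.$$
*The bound on the trace holds for arbitrary data.*

*Proof.* Let $u_j$ solve (2.1). Put $r=d_y$, $R_j=\mu_j^{\rm EK}[g]^{1/2}\ge1$ and $V_j=\prod_{i<j}R_i$. Abbreviate $\hat u=\hat u_{j+1}$, $\hat y=\hat y_{j+1}$, $y^\dagger=y^\dagger_{j+1}$ and $S=\operatorname{Cov}(\hat y)\succeq\Gamma$. Then
$$0\preceq\operatorname{Cov}(u_{j+1})=\operatorname{Cov}(\hat u)-\mathcal K_jS\mathcal K_j^{\mathsf T}.\tag{B.2}$$
So $\|\mathcal K_jS^{1/2}\|$ and $\|\mathcal K_j\|$ are at most $C\|\operatorname{Cov}(\hat u)\|^{1/2}\le CR_j$. Bounding the mean and covariance of $u_{j+1}$ separately gives
$$R_{j+1}\le CR_j(1+\iota_j),\qquad \iota_j=|S^{-1/2}(y^\dagger-\mathbb E\hat y)|.\tag{B.3}$$

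**Step 1. Mass left near the origin.** We claim that, for some $c_0>0$,
$$F_j(t):=\mathbb P(|u_j|\le t)\ge c_0^{j+1}\min\{1,t/V_j\}^r\qquad(t\ge1).\tag{B.4}$$
This holds for $j=0$. Choose $C_1$ such that $\|\mathcal K_j\|\le C_1R_j$, and such that $|u_{j+1}|\le C_1R_jt'$ whenever $t'\ge1$, $|u_j|\le t'$ and $|\xi_j|,|\eta_{j+1}|\le1$. For $t\ge C_1R_j$ this gives
$$F_{j+1}(t)\ge cF_j\bigl(t/(C_1R_j)\bigr).$$

Now let $1\le t<C_1R_j$. Given $|u_j|\le1$, the event $|\hat u|\le1/2$ has probability at least $c$. Given both, the event $|y^\dagger-\hat y|\le t/(2C_1R_j)$ has probability at least $c(t/R_j)^r$, because the density of $\eta_{j+1}$ is bounded below on bounded sets. On these three events $|u_{j+1}|\le t$. Hence
$$F_{j+1}(t)\ge cF_j(1)(t/R_j)^r.$$
In both ranges of $t$, (B.4) passes from $j$ to $j+1$ if $c_0$ is small enough.

**Step 2. Bounding the innovation.** For a unit vector $e$ put $H=|e\cdot(y^\dagger-\mathbb E\hat y)|$. Then $\iota_j^2$ is the supremum over $e$ of $H^2/(e^{\mathsf T}Se)$.

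By linear growth there is $C_2$ such that, if $H\ge C_2$, the conditions $|u_j|\le H/C_2$ and $|\xi_j|,|\eta_{j+1}|\le1$ imply $|y^\dagger-\hat y|\le H/2$. They then imply $|e\cdot(\hat y-\mathbb E\hat y)|\ge H/2$. So for $H\ge C_2$,
$$e^{\mathsf T}Se\ge cH^2F_j(H/C_2).$$
If $H\le C_2V_j^{\rho^2}$, we use $S\succeq\Gamma$. Otherwise we use the last display, (B.4) and the identity $r(1-\rho^2)=2\rho^2$. In both cases $H^2/(e^{\mathsf T}Se)\le C^{j+1}V_j^{2\rho^2}$. By (B.3),
$$R_{j+1}\le C^{j+1}R_jV_j^{\rho^2}.$$

**Step 3. Solving the recursion.** Let $\phi_j=\log R_j+\rho\log V_j$. Since $V_{j+1}=R_jV_j$, Step 2 gives $\phi_{j+1}\le\lambda\phi_j+C(j+1)$. Hence $\log R_j\le\phi_j\le C\lambda^j$.

**Step 4. Lipschitz dynamics.** By (B.2),
$$\operatorname{tr}\operatorname{Cov}(u_{j+1})\le\operatorname{tr}\operatorname{Cov}(\hat u)\le\ell^2\operatorname{tr}\operatorname{Cov}(u_j)+\operatorname{tr}\Sigma.$$
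This proves the trace bound and shows that $\|\mathcal K_j\|\le C^{j+1}$. Then (2.1) gives $R_{j+1}\le C^{j+1}R_j$, and the last claim follows. ∎

## C Technical Results for Theorem 2.2

Here the model is (2.3), the data satisfy (2.2), constants depend only on $a$, and $J$ is large. We write $o_*$ for a quantity bounded in absolute value by $e^{CJ-cJ^2}$, uniformly in $j$ and in the data.

**Lemma C.1 (The True Filter).** *Both $d_g(\mu_J,\mu_J^0)$ and $\varepsilon_J$ are at most $e^{-J^2/5}$. Data drawn from the model satisfy (2.2) with probability tending to one.*

*Proof.* Drive the signals for $\Psi$ and $\Psi^0$ with the same initial state and noises. The variable $x_j^0$ is a centred Gaussian of variance at most $2a^{2j}$, and $z_j^0$ is standard normal. So, off an event of probability at most $4Je^{-J^2/2}$, the linear signal stays in $\Omega$ for all $j<J$. The two signals and their observations then coincide up to time $J$.

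All their fourth moments are at most $e^{CJ}$. By Cauchy–Schwarz, for $|f|\le g$ the right-hand sides of (1.2) for the two models differ by at most $e^{CJ-J^2/4}$. By (B.1) and (2.2), the normalizing constants are at least $e^{-CJ^{3/2}}$. Hence
$$d_g(\mu_J,\mu_J^0)+\max_{j<J}d_g(\pi_j,\pi_j^0)\le e^{CJ^{3/2}-J^2/4}.$$
The measure $\pi_j^0$ is Gaussian with $\pi_j^0[g]\le e^{CJ^{3/2}}$. Lemmas A.1 and A.2, with $R=e^{CJ^{3/2}}$, give the bound on $\varepsilon_J$.

For $j\le J$, the observation $y_j^0$ is a centred Gaussian of variance at most $2+2a$. A union bound gives the last claim. ∎

From now on $(x_j,z_j,v_j)$ solves (2.1). Put $w_j=w(x_j,z_j)$ and $n_j=\|w_j\|_2$.

The function $\psi$ is odd and $w$ is even in $z$. By induction, the law of $(x_j,z_j)$ is invariant under $z\mapsto-z$ and the $z$ component of the gain vanishes. Thus $z_{j+1}=\psi(z_j)+\xi_j^z$. With $\omega_j=\xi_j^v+\eta_{j+1}\sim\mathcal N(0,2)$ and $X_j=\chi_B(x_j)$, we have
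$$x_{j+1}=(a-K_j\delta)X_j-K_jw_j+K_j(y^\dagger_{j+1}-\omega_j)+\xi_j^x,\qquad K_j=\frac{a\operatorname{Cov}(X_j,\delta X_j+w_j)}{2+\operatorname{Var}(\delta X_j+w_j)}.\tag{C.1}$$
Using these same deterministic gains, define a Gaussian process by $\bar x_0=x_0$ and
$$\bar x_{j+1}=(a-K_j\delta)\bar x_j+K_j(y^\dagger_{j+1}-\omega_j)+\xi_j^x.\tag{C.2}$$
Let $E_j$ be the event that $|\bar x_i|>B$ or $|z_i|>J$ for some $i\le j$. Off $E_j$ we have $X_j=\bar x_j$, $w_j=0$ and $x_{j+1}=\bar x_{j+1}$.

Finally set $k_j=\delta a^{2j+1}=a^{2j-J+5/2}$ and $\beta_j=\delta^2a^{2j}$. Note that $\beta_{J-2}=1/a$.

**Lemma C.2 (The Gain).** *For $0\le j\le J-1$,*
$$0.9\le a^{-2j}\operatorname{Var}\bar x_j\le1.1,\qquad\mathbb P(E_j)\le4Je^{-J^2/2},\qquad \frac{0.8\,k_j}{3+2\beta_j+n_j^2}\le K_j\le\frac{1.2\,k_j}{2+n_j^2}.$$

*Proof.* The last bound implies $0\le K_j\le k_j$. By induction, it suffices to prove the lemma at time $j$ assuming only that $0\le K_i\le k_i$ for $i<j$.

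Under this hypothesis, $K_i\delta/a\le\beta_i$ and $K_i/a^{i+1}\le\sqrt{\beta_i}$. Moreover $\sum_{i\le J-2}\beta_i\le2/a$ and $\sum_{i\le J-2}\sqrt{\beta_i}\le1$. The recursion (C.2) for $a^{-i}\bar x_i$ therefore gives, for all $i\le j$,
$$1-\frac4a\le a^{-2i}\operatorname{Var}\bar x_i\le1+\frac4a+\frac2{a^2},\qquad|\mathbb E\bar x_i|\le J^{1/4}a^i .$$
So $\mathbb P(|\bar x_i|>B)\le2e^{-J^2/2}$. At the first time that $|z_i|>J$, the variable $z_i$ equals $z_0$ or $\xi^z_{i-1}$. A union bound gives the estimate on $\mathbb P(E_j)$.

Since $w$ is Lipschitz, Lemma B.3 gives $\operatorname{Var}w_j\le e^{CJ}$. Also $(\mathbb Ew_j)^2\le\mathbb P(E_j)\,n_j^2$. Hence $n_j^2\le2\operatorname{Var}w_j$ and $\mathbb Ew_j=o_*$. It follows that
$$\operatorname{Var}w_j=n_j^2+o_*,\qquad|\operatorname{Cov}(X_j,w_j)|\le2B\,\mathbb Ew_j=o_*.$$
Furthermore $\|X_j-\bar x_j\|_2\le\|(B+|\bar x_j|)\mathbf 1_{E_j}\|_2=o_*$. Therefore
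$$K_j=\frac{a\delta\operatorname{Var}\bar x_j+o_*}{2+\delta^2\operatorname{Var}\bar x_j+n_j^2+o_*}.$$
Since $k_j\ge a^{-J}$, the bounds on $K_j$ follow. ∎

**Lemma C.3 (Growth of the Outliers).** *We have $n_{J-1}\ge a$.*

*Proof.* **Step 1. Two recursions.** Let $j\le J-2$, and write (C.1) as $x_{j+1}=-K_jw_j+\varrho_j$. By Lemma C.2,
$$\|\varrho_j\|_4\le e^{CJ},\qquad|\mathbb E[\varrho_j\mid u_j]|\le(a+1)B.$$
The difference $w_{j+1}-K_jw_j$ vanishes off $E_{j+1}$. Its absolute value is at most $B+|\varrho_j|+|\psi(z_{j+1})|$, which has $L^4$ norm at most $e^{CJ}$. Hence
$$n_{j+1}=K_jn_j+o_*\le k_j/2,\tag{C.3}$$
where the inequality uses $1.2\,t/(2+t^2)<0.43$ for all $t\ge0$.

While $n_j$ is tiny, the error term makes (C.3) useless, so we need a second recursion. Put $W=(a+2)B$ and $\tau_j=\|(w_j-W)_+\|_2\le n_j$. Since $w_{j+1}\ge|x_{j+1}|-B$, Jensen's inequality gives
$$\mathbb E[(w_{j+1}-W)_+\mid u_j]\ge(K_jw_j-2W)_+ .$$
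Therefore
$$\tau_{j+1}\ge K_j\tau_j\qquad\text{whenever }K_j\ge2.\tag{C.4}$$

**Step 2. Reaching the level $a$.** Let $j_0=\lceil J/2\rceil+1$. The event that $z_0\ge2J$ and $\xi_i^z\ge0$ for all $i<j_0$ has probability at least $e^{-2J^2-CJ}$. On this event $z_i\ge2J(a^3/2)^i$ for $i\le j_0$, and so $w_{j_0}\ge W+1$. Thus $\tau_{j_0}\ge e^{-J^2-CJ}$.

Suppose that $n_j<a$ for all $j_0\le j\le J-1$. For $j_0\le j\le J-2$, Lemma C.2 then gives
$$K_j\ge\frac{0.8\,k_j}{4+a^2}\ge a^{2j-J}\ge2.$$
By (C.4), $a>\tau_{J-1}\ge a^{J^2/4}e^{-J^2-CJ}$. This is false for large $J$, because $\log a>4$. So $n_j\ge a$ for some $j\in[j_0,J-1]$.

**Step 3. Staying above it.** Suppose that $n_j\ge a$ with $j_0\le j\le J-2$. By (C.3) at the previous time, $n_j\le k_{j-1}/2$. Lemma C.2 and (C.3) give
$$n_{j+1}\ge\frac{0.7\,k_j}{n_j}+o_*\ge\frac{1.4\,k_j}{k_{j-1}}+o_*=1.4\,a^2+o_*\ge a .$$
Iterating proves the lemma. ∎

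## D Technical Results for Theorem 2.3

Here the model is (2.5). Constants depend only on $r$ and $\kappa_y$, and not on $L$. Every requirement that $L$ be large is uniform in $j$.

Put $T_j=\Pi_j^\lambda/\Pi_{j+1}=L^{n(\rho(j+4)-1)}$. From $\rho^2\ge1/3$ and the choice of $n$,
$$T_j\ge T_j^\rho\ge L^{3j+6},\qquad H_j\ge L^{20},\qquad\Pi_j\ge L^5A_j.\tag{D.1}$$
The definitions also give
$$H_j^{r+2}=\Pi_j^r,\qquad A_j\Pi_j=T_j\Pi_{j+1},\qquad A_jH_j=T_j^\rho A_{j+1}.\tag{D.2}$$
Note that $D\ge L^2/4$ on $U$.

**Lemma D.1 (The True Filter).** *For all $J\ge1$, $\mu_J[g]\le C$ and $\varepsilon_J\le L^Ce^{-L^2/8}$.*

*Proof.* Let $\nu_u$ be the Gaussian law of the signal $u_{j+1}$ given $u_j=u$ and $y_{j+1}=y^\dagger_{j+1}$. Then $\nu_u[g]\le C(1+|\Psi(u)|^2)$, and
$$\mu_{j+1}\propto\int l(u)\,\nu_u\,\mu_j(du),\qquad l(u)=\exp\bigl(-\tfrac14|y^\dagger_{j+1}-h(\Psi(u))|^2\bigr).$$

Off $U$ we have $\Psi=0$. There $l\ge c$, and $\nu_u$ is a fixed Gaussian $\nu$ with $\nu[g]\le C$ and standard normal $x$ marginal. By (2.4), $\nu[g\mathbf 1_U]\le e^{-cL^4}$.

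On $U$ we have $|y^\dagger_{j+1}-h(\Psi(u))|\ge D/2$. Also $\alpha\le(4D)^{1/\rho}\le16D^2$, so $|\Psi|\le CD^3$. Hence
$$l(u)\,\nu_u[g]\le CD^6e^{-D^2/16}\le e^{-cL^4}\qquad\text{on }U.$$
It follows that
$$d_g(\mu_{j+1},\nu)\le Ce^{-cL^4}/\mu_j(U^c).$$

The shell $L\le|(x-x_*,z-x_*)|\le L+1$ lies in $U^c$, so $\mu_0(U^c)\ge e^{-L^2}$. By induction, $\mu_j[g]\le C$ and $\mu_j[g\mathbf 1_U]\le e^{-L^3}$ for all $j\ge1$. For these $j$,
$$d_g\bigl(\pi_j,\mathsf Q\,\mathcal N(0,I)\bigr)\le C\mu_j[g\mathbf 1_U]\le Ce^{-L^3}.$$

It remains to treat $j=0$. On $U_0\cap\{|b|\le L\}$, the map $\Psi$ equals an affine map with coefficients at most $L^C$. The complement of this set has $\mu_0$-probability at most $Ce^{-L^2/4}$. By Cauchy–Schwarz, $\pi_0$ is within $d_g$-distance $L^Ce^{-L^2/8}$ of the Gaussian joint forecast of the affine model.

All the comparison Gaussians have second moment at most $L^C$ and covariance at least $cI$. Lemma A.2 with $R=L^C$ completes the proof. ∎

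**Lemma D.2 (The Mean Field Filter).** *Let $u_j=(x_j,z_j,b_j,v_j)$ solve (2.1), and set $W_j=|x_j|\mathbf 1_{U_j}(u_j)$ and $\zeta_j=z_j-4^{-j}x_j$. For all $j\ge0$,*
$$\mathbb P(W_j\le t)\le(t/\Pi_j)^r\qquad(1\le t\le L^2A_j),\tag{D.3}$$
$$\|\zeta_j\|_q\le L\sqrt q\qquad(q\ge2).\tag{D.4}$$

*Proof.* At $j=0$ we have $\zeta_0\sim\mathcal N(0,2I)$. Moreover $W_0>L^2A_0$ on $U_0$, and $\mu_0(U_0^c)\le Ce^{-L^2/4}\le\Pi_0^{-r}$. So both bounds hold at $j=0$. Assume them at time $j$. Below, $\alpha,\alpha',D,s$ and $\mathbf 1_U$ are evaluated at $u_j$.

**Step 1. Particles that misread the time.** Let $M=\{u_j\notin U_j\}$. By (D.3), $\mathbb P(M)\le\Pi_j^{-r}$. If $u_j\in U_i$ with $i\ne j$, then (2.4) gives
$$|\zeta_j|\ge\tfrac14\max\{4^{-i},4^{-j}\}\,|x_j|.$$
Put $\Delta=\alpha'-4^{-j-1}\alpha$. Since $\alpha\le|x_j|/L^2$ and $D\le|x_j|/4$, we obtain
$$|\Delta|\le L^{-2}|\zeta_j|\mathbf 1_M,\qquad D\mathbf 1_M\le4^j|\zeta_j|\mathbf 1_M.\tag{D.5}$$

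**Step 2. The gain.** We have $|D-H_j/4|\le\frac14H_j\mathbf 1_{\{W_j\le H_j\}}+D\mathbf 1_M$. By (D.2)–(D.5) and Hölder's inequality,
$$(\operatorname{Var}D)^{1/2}\le\tfrac14H_j(H_j/\Pi_j)^{r/2}+4^j\cdot2L\,\Pi_j^{-r/4}\le1 .$$

The $b$ component of the forecast is pure noise, independent of the forecast observation, so its gain vanishes at every step. Thus $b_j$ is standard normal and independent of $(x_j,z_j)$. So $s$ is centred and independent of $(x_j,z_j)$, with covariance $\sigma^2I$ for some $\sigma^2\in[1/2,1]$.

The forecast observation is $\hat y=\mathbf 1_Us+D\mathbf e+\omega$, where $\omega=\xi_j^v+\eta_{j+1}\sim\mathcal N(0,2I)$. Its covariance is
$$S=\bigl(2+\sigma^2\,\mathbb P(u_j\in U)\bigr)I+(\operatorname{Var}D)\,\mathbf e\mathbf e^{\mathsf T},\qquad\text{so}\quad2I\preceq S\preceq4I .$$
Put $N=S^{-1}(y^\dagger_{j+1}-\hat y)$ and $k=\sigma^2\mathbb E\alpha$. The update (2.1) reads
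$$x_{j+1}=\alpha s+\xi_j^x+kN,\qquad\zeta_{j+1}=\Delta s+\xi_j^z-4^{-j-1}\xi_j^x+\sigma^2(\mathbb E\Delta)N.\tag{D.6}$$
By (D.1) and (D.3), $k\ge\frac12A_j\,\mathbb P(W_j>L^2A_j)\ge A_j/4$.

**Step 3. Proof of (D.4) at time $j+1$.** From (D.4) and (D.5),
$$\|\Delta s\|_q\le\sqrt{rq},\qquad|\mathbb E\Delta|\le\Pi_j^{-r/2},\qquad\|N\|_q\le C(H_j+4^jL)\sqrt q\le C\,\Pi_j^{r/2}\sqrt q .$$
So (D.6) gives $\|\zeta_{j+1}\|_q\le C\sqrt q\le L\sqrt q$.

**Step 4. Small balls for $x_{j+1}$.** By (D.6), $-Sx_{j+1}/k=\omega'+m$, where
$$\omega'=\omega-S\xi_j^x/k,\qquad m=D\mathbf e+\mathbf 1_Us-y^\dagger_{j+1}-\alpha Ss/k .$$
The vector $\omega'$ is a centred Gaussian, independent of $m$, with covariance between $2I$ and $3I$. On $\{u_j\in U_j\}$ we have $\alpha/k\le4$, so $|m-D\mathbf e|\le CL\le D/2$. Hence, everywhere,
$$|m|\ge\tfrac18\min\{W_j,H_j\},\qquad|x_{j+1}|\ge\tfrac1{16}A_j|\omega'+m| .$$

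Let $0<\tau\le H_j/16$. Splitting according to whether $|m|<2\tau$, and bounding the density of $\omega'$, gives
$$\mathbb P(|\omega'+m|\le\tau)\le C\min\{1,\tau^r\}\,\mathbb P(W_j\le16\tau)+C\tau^r\,\mathbb Ee^{-|m|^2/24}.$$
By (D.3) with $t=\max\{1,16\tau\}$, the first term is at most $C(\tau/\Pi_j)^r$. For the second, (D.3) and $\Pi_j^r=H_j^{r+2}$ give
$$\mathbb Ee^{-|m|^2/24}\le e^{-cH_j^2}+\sum_{1\le i\le H_j+1}e^{-c(i-1)^2}(i/\Pi_j)^r\le C\,\Pi_j^{-r}.$$
Taking $\tau=16t'/A_j$ and using (D.2), we conclude that
$$\mathbb P(|x_{j+1}|\le t')\le C\Bigl(\frac{t'}{T_j\Pi_{j+1}}\Bigr)^r\qquad\text{for }0<t'\le T_j^\rho A_{j+1}/256.\tag{D.7}$$

**Step 5. Proof of (D.3) at time $j+1$.** Let $1\le t\le L^2A_{j+1}$. Suppose that
$$|x_{j+1}|>tL^{j+3}\qquad\text{and}\qquad|\zeta_{j+1}|<\tfrac12\,4^{-j-1}L^{j+3}.$$
Then $u_{j+1}\in U_{j+1}$ and $W_{j+1}>t$.

By (D.1), the estimate (D.7) applies with $t'=tL^{j+3}$. It shows that the first condition fails with probability at most $\frac12(t/\Pi_{j+1})^r$.

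By Step 3 and Markov's inequality with $q=L^{j+1}$, the second condition fails with probability at most
$$\Bigl(\frac2L\Bigl(\frac4{\sqrt L}\Bigr)^{j+1}\Bigr)^q\le\exp(-L^{j+1})\le\tfrac12\,\Pi_{j+1}^{-r}.$$
The last inequality holds for all $j$ once $L$ is large, because $\log\Pi_{j+1}\le C2^j\log L$. Adding the two probabilities proves (D.3) at time $j+1$ and closes the induction. ∎
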